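# The Worst-Case Price of Tiers in Rerandomization and its One-Sixth Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditionally affinely invariant rerandomization divides the covariates into tiers and decides acceptance from one Mahalanobis distance per tier. Weighted sums of these distances form an admissible complete class among such criteria. We ask how much the class loses against an arbitrary criterion, covariate by covariate, when the tiers, their order and their weights are chosen optimally. We work in the normal limit of a two-arm experiment with $k$ covariates and acceptance probability at least $p\le 1/e$. For the percent reduction in variance and $k\ge\log(1/p)$, the worst-case loss is a factor of exact order $\{k/\log(1/p)\}^{\alpha}$, where $\alpha=1/2$ for one tier, $1/4$ for two tiers, and $1/6$ for three or more. Thus three tiers attain the best worst-case order. For the variance that remains, the worst-case loss with unrestricted tiers lies between constant multiples of $h/\log(2h)$ and $h$, where $h=\min\{k,\sqrt{\log(1/p)}\}$. The competitor in this last lower bound is a covariate balance table check, which is itself inadmissible.

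*Keywords: Randomized experiments; statistical decision theory; invariance; column subset selection*

## 1 Introduction

Rerandomization repeats a treatment assignment until a pre-specified balance criterion is met. Morgan and Rubin (2012) use the Mahalanobis distance, which gives every covariate the same percent reduction in variance. This reduction becomes small when the number of covariates is large relative to the logarithm of the expected number of draws (Wang and Li, 2022). To direct the available balance where it is wanted, Morgan and Rubin (2015) arrange the covariates in tiers and orthogonalize each tier against the earlier ones.

Zhong and Rubin (ZR, 2024) identify conditional affine invariance as the principle behind tiers and study it with decision theory. They show that rerandomization with weighted Mahalanobis distances (ReWM) is an admissible complete class among the criteria that are invariant on every tier. They also show that the covariate balance table check (Zhao and Ding, 2024) is inadmissible. They recommend ReWM because it is both invariant and admissible. However, the criterion that dominates the balance table is a general quadratic form, which need not be invariant. Their theory therefore leaves open how much is lost by insisting on invariance.

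Other authors work with quadratic forms directly (e.g., Branson and Shao, 2021; Zhang et al., 2024; Liu et al., 2025; Han and Deng, 2026). The closest comparisons are those of Lu et al. (2023) and Schindl and Branson (2024). The former show that optimally weighting orthogonalized covariates improves on separate thresholds for tiers, which is a comparison within the invariant class. The latter find optimal quadratic forms using expansions for fixed dimension and vanishing acceptance probability. To our knowledge, no earlier result bounds the loss of the best choice of tiers against an unrestricted criterion.

We give such bounds, uniformly in the number of covariates and the acceptance probability. For the percent reduction in variance, we find the exact order of the worst-case loss for every number of tiers. The exponents for one, two and three tiers are $1/2$, $1/4$ and $1/6$, and then the improvement stops. For the variance that remains, we find the worst-case loss with unrestricted tiers up to a logarithmic factor. In particular, for a suitable correlation matrix and a very small acceptance probability, a balance table makes the largest covariate variance smaller than any ReWM can, by a factor nearly linear in the number of covariates.

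Section 2 reviews tiered rerandomization. Section 3 defines the two measures of loss. Sections 4 and 5 treat the variance reduction and the remaining variance. Section 6 gives a numerical example, and Section 7 concludes. Proofs not given in the text are in the Supplementary Material.

## 2 A Review of Tiered Rerandomization

Consider a completely randomized experiment with two arms and $k$ covariates. Under the conditions of the finite population central limit theorem (Li and Ding, 2017), the standardized differences in covariate means converge to $t=(t_1,\dots,t_k)^\top\sim N(0,R)$, where $R$ is the limiting correlation matrix of the covariates. All our statements concern this limit, and $R$ is always positive definite. Write
$$
t_m=u_m^\top\xi,\qquad \xi\sim N(0,I_k),
$$
where $u_1,\dots,u_k$ are unit vectors with Gram matrix $R$.

A balance criterion is an even measurable function $\varphi:\mathbb R^k\to[0,1]$, where $\varphi(\xi)$ is the probability of accepting $\xi$. Fix $0<p\le1/e$, and let $\mathcal C$ be the class of criteria with $\mathbb E\varphi\ge p$. Following ZR, put $\mathbb E[\zeta\mid\varphi]=\mathbb E[\zeta\varphi]/\mathbb E\varphi$. Define
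$$
\Sigma_\varphi=\mathbb E[\xi\xi^\top\mid\varphi],\qquad \nu_m(\varphi)=u_m^\top\Sigma_\varphi u_m .
$$
Thus $\nu_m(\varphi)$ is the variance of $t_m$ that remains, and $1-\nu_m(\varphi)$ is the proportion removed.

A division into at most $T$ tiers is a chain $S_1\subseteq\dots\subseteq S_T=\{1,\dots,k\}$. Tier $i$ is $S_i\setminus S_{i-1}$, with $S_0=\emptyset$, and has size $k_i$. Empty tiers are ignored. Let $P_i$ be the orthogonal projection onto the span of $\{u_m:m\in S_i\}$, and let $Q_i=P_i-P_{i-1}$. The squared Mahalanobis distance of the orthogonalized tier $i$ is $D_i=\|Q_i\xi\|^2$.

We call $\varphi\in\mathcal C$ *tiered* if it is a function of $(D_1,\dots,D_T)$ for some chain. This covers the criteria that are conditionally affinely invariant on every tier, since those are unchanged by rotations within each orthogonalized tier. The same symmetry gives ZR's conditional equal percent variance reducing property,
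$$
\Sigma_\varphi=\sum_i\theta_iQ_i,\qquad \theta_i=\mathbb E[D_i\mid\varphi]/k_i. \tag{1}
$$
List the covariates in any order compatible with the tiers, and let $e_1,\dots,e_k$ be the resulting orthonormal Gram–Schmidt vectors. By (1),
$$
\nu_m(\varphi)=\sum_{j=1}^k\vartheta_j\,(u_m^\top e_j)^2,\qquad \vartheta_j=e_j^\top\Sigma_\varphi e_j. \tag{2}
$$

**Example 1 (ReM, ReMT and ReWM).** The Mahalanobis criterion $I(D_1\le a)$ has one tier. Morgan and Rubin (2015) use $\prod_iI(D_i\le a_i)$. ReWM uses $I(\sum_i\pi_iD_i\le a)$ with nonnegative weights $\pi_i$. All three are tiered.

**Example 2 (Balance table).** The balance table check with a common threshold is $\prod_mI(|t_m|\le a)$. It does not orthogonalize the covariates, and in general it is not tiered.

## 3 The Price of Conditional Affine Invariance

We compare criteria on the $k$ imbalance measures $t_1^2,\dots,t_k^2$. Let $\Gamma_T(k,p)$ be the infimum of the numbers $\Gamma\ge1$ with the following property. For every $R$ and every $\psi\in\mathcal C$, some tiered $\varphi\in\mathcal C$ with at most $T$ tiers satisfies
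$$
1-\nu_m(\varphi)\ \ge\ \{1-\nu_m(\psi)\}/\Gamma,\qquad 1\le m\le k. \tag{3}
$$
Define $\Lambda_T(k,p)$ in the same way, with (3) replaced by
$$
\nu_m(\varphi)\ \le\ \Lambda\,\nu_m(\psi),\qquad 1\le m\le k. \tag{4}
$$
Both quantities are nonincreasing in $T$, and both would equal one if tiered criteria were complete in $\mathcal C$. The first is informative when rerandomization removes little variance, and the second when it removes almost all of it.

The tiers may depend on $R$ and $\psi$. Our lower bounds therefore hold for every way of forming tiers from the given covariates, including any ranking by importance.

These comparisons carry over to estimation. In the limit, the error of the difference-in-means estimator is $\beta^\top t$ plus an independent normal term that rerandomization does not affect (Li et al., 2018). Suppose the coefficients $\beta_m$ are a priori uncorrelated, with mean zero and variances $\omega_m$. The expected variance of $\beta^\top t$ under $\varphi$ is then $\sum_m\omega_m\nu_m(\varphi)$. Hence (3) and (4) compare two designs for all such assessments of importance at once.

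From now on, let
$$
r=\log(1/p)\ge1,\qquad \kappa=\max\{1,k/r\},\qquad h=\min\{k,\sqrt r\}.
$$
The letters $c$ and $C$ denote positive universal constants. We use the acceptance constraint through two standard consequences of the entropy bound in Lemma S1. For any $\varphi\in\mathcal C$ and any orthonormal $e_1,\dots,e_s$, the variances $\vartheta_j=e_j^\top\Sigma_\varphi e_j$ satisfy
$$
\sum_{j=1}^s(1-\vartheta_j)_+^2\le4r,\qquad\qquad \prod_{j=1}^s\vartheta_j\ge e^{-s}p^2. \tag{5}
$$

## 4 The Loss in Variance Reduction

**Theorem 1.** *For all $k\ge1$ and $0<p\le1/e$,*
$$
c\,\kappa^{\alpha_T}\le\Gamma_T(k,p)\le C\,\kappa^{\alpha_T},\qquad
\alpha_T=\begin{cases}1/2,&T=1,\\ 1/4,&T=2,\\ 1/6,&T\ge3.\end{cases}
$$
*The upper bound is attained by ReWM with at most $\min\{T,3\}$ tiers.*

The constants do not depend on $T$. In particular, giving every covariate its own tier and weight improves the worst-case guarantee of three tiers by at most a constant factor.

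### 4.1 An Obstruction for Any Number of Tiers

The lower bound for $T\ge3$ comes from weak common factors. An unrestricted criterion can balance such a factor as a single variable. Orthogonalization spreads it over many directions, each of which must then be balanced. Blocks of equicorrelated vectors are also a standard hard case for column subset selection (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012).

**Proposition 1.** *Suppose $\kappa\ge8$. Divide the covariates as evenly as possible into $n=\lfloor r\rfloor$ mutually uncorrelated blocks, with correlation $\rho=\kappa^{-1/3}$ between any two covariates of the same block. Then some $\psi\in\mathcal C$ has $1-\nu_m(\psi)\ge\kappa^{-1/3}/2$ for every $m$, whereas every tiered $\varphi\in\mathcal C$ has*
$$
\frac1k\sum_{m=1}^k\{1-\nu_m(\varphi)\}\le14\,\kappa^{-1/2}.
$$

*Proof.* Let $\psi$ accept when every standardized block sum is at most $q$ in absolute value, where $q\approx0.674$ is the upper quartile of $N(0,1)$. Then $\mathbb E\psi=2^{-n}\ge p$, and each standardized block sum has conditional variance at most $q^2<1/2$. In a block of size $l$, the squared correlation between a covariate and the block sum is $\{1+(l-1)\rho\}/l\ge\rho$. Hence $1-\nu_m(\psi)\ge\rho/2$.

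Now let $\varphi$ be tiered, and put $w_j=\sum_m(u_m^\top e_j)^2$. By (2), (5) and the Cauchy–Schwarz inequality,
$$
\sum_m\{1-\nu_m(\varphi)\}=\sum_jw_j(1-\vartheta_j)\le2\sqrt r\,\|w\|. \tag{6}
$$
Consider a block, whose size is $l\le2k/n$. Given any $s-1$ of its covariates, the others have covariance matrix $(1-\rho)I+\rho_s\mathbf 1\mathbf 1^\top$, where
$$
\rho_s=\Big(\frac1\rho+\frac{s-1}{1-\rho}\Big)^{-1}\le\frac{\rho}{1+(s-1)\rho}.
$$
If $e_j$ comes from the $s$-th covariate taken from this block, then, since $\rho\le1/2$,
$$
w_j=1-\rho+\rho_s+\frac{(l-s)\rho_s^2}{1-\rho+\rho_s}\le1+\frac{4k}{n}\rho_s^2 .
$$
Comparison with an integral gives $\sum_s\rho_s^4\le\rho^4+\rho^3/3\le\rho^3=r/k$. Therefore
$$
\|w\|\le\sqrt k+\frac{4k}{n}\sqrt{\frac{nr}{k}}\le(1+4\sqrt2)\sqrt k\le7\sqrt k .
$$
Substituting in (6) proves the claim. ∎

### 4.2 Selecting Three Tiers

ReWM with at most three tiers can reduce the variance in each tier by a proportion of order $\min\{1,\sqrt{r/k_i}\}$ (Lemma S2). On the other hand, by (5), the reductions under any $\psi\in\mathcal C$ are bounded by a quadratic form $B$ with $\operatorname{tr}B^2\le4r$. The upper bound in Theorem 1 thus reduces to the following geometric statement.

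**Proposition 2.** *Let $u_1,\dots,u_k$ be unit vectors, and let $0\preceq B\preceq I$ satisfy $\operatorname{tr}B^2\le4r$. Suppose $T\in\{1,2,3\}$, $0<\eta\le1$ and $k\le r\eta^{-T}$. Then there is a chain $S_1\subseteq\dots\subseteq S_T=\{1,\dots,k\}$ with $|S_i|\le21r\eta^{-i}$ such that*
$$
u_m^\top Bu_m\le32\sum_{i=1}^T\eta^{(i-1)/2}\|P_iu_m\|^2,\qquad 1\le m\le k. \tag{7}
$$

The main case is $T=3$. Plain greedy selection makes $B$ at most $\eta$ on every residual, but it can use order $r/\eta^2$ covariates. That is the size allowed for the second tier, and the first tier must be smaller by a factor $\eta$. We therefore construct about $1/\eta$ candidates for the first tier, with mutually orthogonal error terms. Each covariate is then served by most of the candidates, and four candidates together serve all but a few covariates.

## 5 The Loss in Remaining Variance

For the remaining variance, the worst-case loss at a fixed acceptance probability is bounded in $k$. It can grow as $p$ decreases, and no fixed number of tiers attains the best order.

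**Theorem 2.** *Let $k\ge1$ and $0<p\le1/e$.*

*(i) For every $T$, $\Lambda_T(k,p)\le11\,h\,p^{-8/T^2}$. For $T\ge k$, $\Lambda_T(k,p)\le11\,h$. Both bounds are attained by ReWM.*

*(ii) For every $T$, $\Lambda_T(k,p)\ge c\,h/\log(2h)$.*

*(iii) If $k\ge2T$, then $\Lambda_T(k,p)\ge e^{-1}p^{-1/(2T^2)}$.*

For fixed $T$ and $k\ge2T$, parts (i) and (iii) place the loss between two powers of $1/p$, both with exponent of order $T^{-2}$. About $\sqrt r$ tiers suffice to bring it down to order $h$.

The order of covariates used in (i) is explicit. Rescale each covariate so that its variance under $\psi$ is one. Then repeatedly take the covariate with the largest residual variance under complete randomization, given those already taken. This is the pivoting rule of Businger and Golub (1965). We control the pivots through a determinant, as in the analysis of greedy reduced bases (DeVore et al., 2013; Li and Siegel, 2024).

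Part (ii) shows that no other ordering improves this guarantee by more than a logarithmic factor. It follows from a comparison with the balance table.

**Theorem 3.** *There is a universal $d_0$ such that the following holds whenever $d_0\le d\le k$ and $p\le e^{-d^2}$. For some positive definite $R$ and some $a>0$, the balance table check $\psi=\prod_{m\le d}I(|t_m|\le a)$ belongs to $\mathcal C$, and every tiered $\varphi\in\mathcal C$ satisfies*
$$
\max_{m\le d}\nu_m(\varphi)\ \ge\ c\,\frac{d}{\log d}\ \max_{m\le d}\nu_m(\psi).
$$

The matrix $R$ is the correlation matrix of a random rotation of $\operatorname{diag}(2^{-1},\dots,2^{-d})$, extended by uncorrelated covariates. The main step is to show that all $d!$ Gram–Schmidt orders are poor at the same time (Lemma S3).

Theorem 3 is consistent with the results of ZR. The balance table can be improved, and it does not dominate ReWM. The theorem shows that every improvement of the table may lie far outside the invariant class.

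## 6 A Two-Covariate Example

The effect in Theorem 3 already appears with two covariates. Take correlation $\rho=0.9$ and $p=0.001$, the acceptance probability in the example of ZR.

Under any $\varphi\in\mathcal C$, the density of the accepted $\xi$ is at most $1/(2\pi p)$. Among planar densities with this bound, the second moment is smallest for the uniform distribution on a disc of area $2\pi p$. Applying this fact after an area-preserving rescaling that equalizes the two variances gives $\sqrt{\vartheta_1\vartheta_2}\ge p/2$. By (2), under any tiered criterion the covariate listed second has variance
$$
\rho^2\vartheta_1+(1-\rho^2)\vartheta_2\ \ge\ p\,\rho\sqrt{1-\rho^2}\ >\ 3.92\times10^{-4}.
$$

Now use the balance table with $a^2=6.86\times10^{-4}$. By Jensen's inequality on the square $[-a,a]^2$, its acceptance probability is at least
$$
\frac{4a^2}{2\pi\sqrt{1-\rho^2}}\exp\Big\{-\frac{a^2}{3(1-\rho^2)}\Big\}>0.001 .
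$$
Each accepted $t_m$ has an even log-concave density on $[-a,a]$, so its variance is at most $a^2/3<2.29\times10^{-4}$. Every tiered criterion therefore leaves one covariate with at least 71 percent more variance than the balance table leaves in either.

## 7 Discussion and Conclusions

Our results concern the normal limit, in which the sample size tends to infinity with $k$ and $p$ fixed. The universal constants are not optimized, and Theorem 3 uses acceptance probabilities far below those used in practice. The theorems describe the worst-case guarantees that the invariant class can offer. They do not predict the loss in a typical dataset.

Theorem 1 is sharp up to constants. Theorem 2 leaves a gap of order $\log(2h)$ for unrestricted tiers, and it does not identify the constant in the exponent of order $T^{-2}$. We have not closed either gap.

The lower bounds that hold for any number of tiers rely on the tiers being subsets of the given covariates. If tiers may consist of arbitrary linear combinations, then every criterion that thresholds a positive semidefinite quadratic form is a ReWM in the eigenbasis of that form. Proposition 1 and Theorem 3 show that such a change of variables can achieve what no reordering or reweighting can.

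In summary, conditional affine invariance has a price that admissibility does not reveal. For variance reduction, the worst-case price is of order $\kappa^{1/6}$, and three well-chosen tiers attain this order. To do better in the worst case, one must change the variables from which the tiers are formed or leave the invariant class.

# Supplementary Material

## S1 Technical Lemmas

The first lemma is the usual Gaussian entropy bound (see Cover and Thomas, 2006).

**Lemma S1.** *Let $\varphi\in\mathcal C$, let $e_1,\dots,e_s$ be orthonormal, and let $\vartheta_j=e_j^\top\Sigma_\varphi e_j$. Then $\sum_j(\vartheta_j-1-\log\vartheta_j)\le2r$. Consequently (5) holds, and the matrix $(e_i^\top\Sigma_\varphi e_j)_{i,j\le s}$ has determinant at least $e^{-s}p^2$.*

*Proof.* Let $f=\frac12\sum_j(1-1/\vartheta_j)(e_j^\top\xi)^2$. By Jensen's inequality and $\varphi/\mathbb E\varphi\le1/p$,
$$
\tfrac12\sum_j(\vartheta_j-1)=\mathbb E[f\mid\varphi]\le\log\mathbb E[e^f\mid\varphi]\le r+\log\mathbb Ee^f=r+\tfrac12\sum_j\log\vartheta_j .
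$$
Both parts of (5) follow, because $x-1-\log x$ is at least $(1-x)_+^2/2$ and at least $-1-\log x$. For the determinant, apply (5) to an orthonormal basis of the same span that diagonalizes the matrix. ∎

The second lemma supplies the ReWM criteria that we use. Its first step is the complete class argument of ZR, which we include to keep the paper self-contained.

**Lemma S2.** *Fix a chain of tiers. In each case below, some ReWM $\varphi$ on this chain has $\mathbb E\varphi=p$ and $\Sigma_\varphi\preceq\sum_i\theta_iQ_i$.*

*(i) There are at most three tiers, and $\theta_i=1-\frac1{48}\min\{1,\sqrt{r/k_i}\}$.*

*(ii) The numbers $\theta_i\in(0,1]$ satisfy $\sum_ik_i\log(1/\theta_i)\le2r$.*

*Proof.* We first show that for any $\varphi_0\in\mathcal C$ there is a ReWM $\varphi$ with $\mathbb E\varphi=p$ and $\mathbb E[D_i\mid\varphi]\le\mathbb E[D_i\mid\varphi_0]$ for all $i$. The set
$$
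\mathcal V=\{(\mathbb E[D_if])_i:\ 0\le f\le1,\ \mathbb Ef=p\}
$$
is convex, and it is compact by weak-$*$ compactness. It contains the point $v^0$ given by $f=p\varphi_0/\mathbb E\varphi_0$. Among its points that are at most $v^0$ in every coordinate, let $v$ have the smallest coordinate sum.

No point of $\mathcal V$ is strictly below $v$ in every coordinate. By separation, $v$ minimizes $\sum_i\pi_iv_i$ over $\mathcal V$ for some nonzero $\pi\ge0$. The variable $\sum_i\pi_iD_i$ has a continuous distribution. By the Neyman–Pearson lemma, the minimizing $f$ is almost surely $I(\sum_i\pi_iD_i\le a)$, as required.

By (1), it remains to find $\varphi_0\in\mathcal C$ with $\mathbb E[D_i\mid\varphi_0]\le k_i\theta_i$.

(i) Split an orthonormal basis of the range of $Q_i$ into $n_i=\min\{k_i,\lfloor r\rfloor\}$ groups, each of size at least $k_i/(2n_i)$. For a group of size $d$, let $X\sim\chi_d^2$ be the sum of the squared coordinates of $\xi$ in that group, and put $f=1-\frac14I(X>d)$. Then $3/4\le\mathbb Ef\le1$. By Hölder's inequality,
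$$
\mathbb E[(d-X)f]=\frac18\mathbb E|X-d|\ge\frac18\,\frac{\{\mathbb E(X-d)^2\}^{3/2}}{\{\mathbb E(X-d)^4\}^{1/2}}=\frac18\,\frac{(2d)^{3/2}}{(12d^2+48d)^{1/2}}\ge\frac{\sqrt d}{24}.
$$
Let $\varphi_0$ be the product of these factors over all groups in all tiers. The groups are independent, so $\mathbb E\varphi_0\ge(3/4)^{3r}\ge p$, and
$$
1-\frac{\mathbb E[D_i\mid\varphi_0]}{k_i}\ge\frac1{24}\sqrt{\frac{n_i}{2k_i}}\ge\frac1{48}\min\{1,\sqrt{r/k_i}\}.
$$

(ii) Take
$$
\varphi_0=\exp\Big\{-\tfrac12\sum_i(1/\theta_i-1)D_i\Big\}. \tag{8}
$$
Then $\mathbb E\varphi_0=\prod_i\theta_i^{k_i/2}\ge p$ and $\Sigma_{\varphi_0}=\sum_i\theta_iQ_i$. ∎

The last lemma is the construction behind Theorem 3.

**Lemma S3.** *Let $A=\operatorname{diag}(2^{-1},\dots,2^{-d})$. Let $o_1,\dots,o_d$ be the columns of a Haar distributed orthogonal matrix, and put $v_m=A^{1/2}o_m$. There is a universal $c_0>0$ such that, with probability tending to one as $d\to\infty$, the orthonormal Gram–Schmidt vectors $e_1,\dots,e_d$ of every ordering of $v_1,\dots,v_d$ satisfy*
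$$
\prod_{j=1}^de_j^\top Ae_j\ \ge\ \Big(\frac{c_0d}{\log d}\Big)^d\det A. \tag{9}
$$

*Proof.* The vectors $v_m$ are exchangeable. By a union bound over the $d!$ orderings, it suffices to show that for large $d$, (9) fails for the natural order with probability at most $4d^{-2d}$.

*Step 1: a Gaussian representation.* Obtain $o_1,\dots,o_d$ by orthonormalizing independent vectors $g_1,\dots,g_d\sim N(0,I_d)$. The squared lengths $s_j$ of the successive residuals are independent $\chi^2_{d-j+1}$ variables, and they are independent of $(o_1,\dots,o_d)$.

The variable $\log\chi_i^2$ has mean $\log i+O(1/i)$ and variance $O(1/i)$. Hence $d^{-1}\sum_j\log s_j-\log d\to-1$ in probability. Together with the chi-square tail bound, this shows that the event
$$
\mathcal E=\Big\{\max_js_j\le2d,\ \ \prod_js_j\ge(d/3)^d\Big\}
$$
has probability at least $1/2$ for large $d$. The failure of (9) is independent of $\mathcal E$. It is therefore enough to show that the two occur together with probability at most $2d^{-2d}$.

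Let $\Pi_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_{j-1}$. Put
$$
M_j=A^{1/2}\Pi_jA^{1/2},\qquad \delta_j=g_j^\top M_jg_j,\qquad w_j=e_j^\top Ae_j .
$$
The matrix $M_j$ depends only on $g_1,\dots,g_{j-1}$, and it annihilates these vectors. Since $e_j=\Pi_jA^{1/2}g_j/\sqrt{\delta_j}$,
$$
w_j=\frac{\|M_jg_j\|^2}{\delta_j},\qquad M_{j+1}=M_j-\frac{M_jg_jg_j^\top M_j}{\delta_j},\qquad \prod_j\delta_j=\det A\prod_js_j. \tag{10}
$$
Let $L=\lceil\log d\rceil$, and take $d$ so large that $L\ge4$ and $2^L\le d$. Define
$$
\tau_j=\frac{2^{-j-L}}{d},\qquad F_j=M_j(M_j+\tau_jI)^{-1},\qquad q_j=g_j^\top F_jg_j,\qquad Y=\Big(\prod_j\frac{s_j}{q_j}\Big)^{1/d}.
$$
By the Cauchy–Schwarz inequality,
$$
\delta_j^2\le q_j\cdot g_j^\top M_j(M_j+\tau_jI)g_j=q_j\delta_j(w_j+\tau_j).
$$
With (10), this gives
$$
\prod_j(w_j+\tau_j)\ge Y^d\det A. \tag{11}
$$

*Step 2: a lower bound on $Y$.* Let $\Psi_j=\log\det(I+M_j/\tau_j)$ and $\Psi_j'=\log\det(I+M_{j+1}/\tau_j)$. The rank-one update in (10) gives
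$$
e^{\Psi_j'-\Psi_j}=1-\frac{g_j^\top M_j^2(M_j+\tau_jI)^{-1}g_j}{\delta_j}=\frac{\tau_jq_j}{\delta_j}.
$$
For $j\ge2$ we have $\tau_{j-1}=2\tau_j$, so
$$
\Psi_j-\Psi'_{j-1}=-\log\det(I-F_j/2)\ge\tfrac12\operatorname{tr}F_j .
$$
Also $\Psi_1\ge\operatorname{tr}F_1$, and $\Psi_d'=0$ because $M_{d+1}=0$. Summing over $j$,
$$
\tfrac12\sum_j\operatorname{tr}F_j\le\sum_j(\Psi_j-\Psi_j')=\sum_j\log\frac{\delta_j}{\tau_jq_j}=d\log(2^LdY). \tag{12}
$$
Since $0\preceq F_j\preceq I$,
$$
\mathbb E[e^{q_j/4}\mid g_1,\dots,g_{j-1}]=\det(I-F_j/2)^{-1/2}\le e^{\operatorname{tr}F_j/2}.
$$
Thus $\exp\{\sum_j(q_j/4-\operatorname{tr}F_j/2)\}$ has mean at most one. By Markov's inequality, outside an event of probability at most $d^{-2d}$,
$$
\sum_jq_j\le2\sum_j\operatorname{tr}F_j+8d\log d. \tag{13}
$$
Suppose that $\mathcal E$ and (13) hold. If $Y\le d$, then (12) and (13) give $\sum_jq_j\le20d\log d$. The inequality of arithmetic and geometric means then gives
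$$
Y\ge\frac{d}{60\log d}. \tag{14}
$$
If $Y>d$, then (14) holds trivially.

*Step 3: removing $\tau_j$ from (11).* The matrix $A-M_j$ has rank $j-1$. By interlacing, the $i$-th largest eigenvalue of $M_j$ is at least $2^{-(i+j-1)}$ whenever $i+j-1\le d$.

For $j\le d-L$, let $X_j$ be the squared length of the projection of $g_j$ onto $L$ leading eigenvectors of $M_j$. Given $g_1,\dots,g_{j-1}$, it has the $\chi_L^2$ distribution, so the $X_j$ are independent. The eigenvalue bound gives $\delta_j\ge d\tau_jX_j$.

The vector $M_jg_j$ is orthogonal to $g_1,\dots,g_{j-1}$. Hence $\delta_j^2\le s_j\|M_jg_j\|^2$, that is, $w_j\ge\delta_j/s_j$. On $\mathcal E$ we therefore have $\tau_j/w_j\le2/X_j$ for $j\le d-L$. For $j>d-L$, we have $w_j\ge2^{-d}\ge\tau_j$.

Since $L\ge4$, we have $\mathbb E(2/X_j)^{L/4}=\Gamma(L/4)/\Gamma(L/2)\le1$, where $\Gamma(\cdot)$ is the gamma function. It follows that
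$$
\mathbb E(1+2/X_j)^{L/4}\le2^{L/4+1}\le2^{L/2}.
$$
By Markov's inequality,
$$
\Pr\Big\{\prod_{j\le d-L}(1+2/X_j)>e^{10d}\Big\}\le2^{dL/2}e^{-5dL/2}\le d^{-2d}.
$$
On $\mathcal E$ and outside this event, $\prod_j(1+\tau_j/w_j)\le2^Le^{10d}\le e^{11d}$. Combining this with (11) and (14) gives (9) with $c_0=e^{-11}/60$. The two excluded events have total probability at most $2d^{-2d}$, as required. ∎

## S2 Proofs of the Main Results

### Proof of Proposition 2

For $T=1$, (7) follows from $B\preceq I$.

For $T\ge2$, we build a set $S$ of indices, starting from the empty set. At any moment, let $P$ be the projection onto the span of $\{u_m:m\in S\}$, and write
$$
u_m=y_m+z_m,\qquad y_m=Pu_m .
$$
Then
$$
u_m^\top Bu_m\le2y_m^\top By_m+2z_m^\top Bz_m. \tag{15}
$$
Whenever an index is selected, we record its current $y_m$ and $z_m$ and then add it to $S$. An index may be selected again, in which case its recorded residual is zero.

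The recorded residuals are mutually orthogonal and have length at most one. For orthonormal vectors $e_j$ we have $\sum_j(e_j^\top Be_j)^2\le\operatorname{tr}B^2\le4r$. Hence, for every $\epsilon>0$,
$$
\text{at most }4r/\epsilon^2\text{ recorded residuals satisfy }z^\top Bz>\epsilon. \tag{16}
$$

For $T=2$, keep selecting an index with $z_m^\top Bz_m>\sqrt\eta$ until none remains, and put $S_1=S$. By (16), $|S_1|\le4r/\eta$. By (15), $u_m^\top Bu_m\le2\|P_1u_m\|^2+2\sqrt\eta$. Since $P_2u_m=u_m$, this proves (7).

Now let $T=3$.

*Step 1: constructing the candidates.* We run $N=\lceil1/\eta\rceil$ rounds. The set $S$ is carried over from one round to the next. A matrix $G$ is reset to zero at the start of each round, and we write $F(G)=G(I+G)^{-1}$. Within a round, repeat the following.

- **(a)** If some $m$ has $z_m^\top Bz_m>\eta$, select it.
- **(b)** Otherwise, if some $m$ has
$$
y_m^\top By_m>4\big\{\eta+\sqrt\eta\,\|y_m\|^2+y_m^\top F(G)y_m\big\}, \tag{17}
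$$
put $\omega=\eta/(y_m^\top By_m)\le1$, replace $G$ by $G+\omega y_my_m^\top$, and then select $m$.
- **(c)** Otherwise, end the round.

The indices selected by steps of type (b) in a round form the *candidate* of that round.

By (16), there are at most $4r/\eta^2$ steps of type (a) in all. We count the steps of type (b) with a log-determinant potential, a device familiar from the second-order perceptron (Cesa-Bianchi et al., 2005). Let
$$
\Phi(G)=\operatorname{tr}G-\log\det(I+G)-\tfrac12\operatorname{tr}(BG),
$$
so that $\Phi(0)=0$. Apply $\log\det X\le\operatorname{tr}(X-I)$ to $X=(I-B/2)^{1/2}(I+G)(I-B/2)^{1/2}$. Using $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, we get
$$
\Phi(G)\ge\tfrac12\operatorname{tr}B+\log\det(I-B/2)\ge-\tfrac14\operatorname{tr}B^2\ge-r .
$$
Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, a step of type (b) with recorded vector $y$ changes $\Phi$ by
$$
\omega\|y\|^2-\log\{1+\omega y^\top(I+G)^{-1}y\}-\frac\eta2
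\ \le\ \omega\,y^\top F(G)y+\frac{\omega^2\|y\|^4}{2}-\frac\eta2 .
$$
By (17), $\omega y^\top F(G)y\le\eta/4$ and $\omega\|y\|^2\le\sqrt\eta/4$. The change is thus at most $\eta/4+\eta/32-\eta/2<-\eta/5$.

So each round has at most $5r/\eta$ steps of type (b), and the procedure terminates. Let $S^*$ be the final set and $P^*$ its projection. Since $N\le2/\eta$, we have $|S^*|\le14r/\eta^2$.

*Step 2: what one candidate achieves.* Fix a round $b$, and let $G_b$ be its final matrix. Let $Y$ and $Z$ be the matrices whose columns are the vectors $\sqrt\omega\,y$ and $\sqrt\omega\,z$ recorded at its steps of type (b). Then $G_b=YY^\top$, the operator norm of $Z$ is at most one, and the columns of $Y+Z$ are multiples of the vectors $u_m$ in the candidate.

Let $H_b$ be the projection onto the span of the candidate, and let $E_b$ be the projection onto the column space of $Z$. For any vector $u$, put $x=Y^\top(I+G_b)^{-1}u$ and $\gamma=u^\top F(G_b)u$. Direct calculation gives
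$$
\gamma=u^\top Yx=\|x\|^2+\|Yx\|^2 .
$$
Therefore
$$
\begin{aligned}
\gamma&=u^\top(Y+Z)x-u^\top Zx\\
&\le\|H_bu\|\,(\|Yx\|+\|x\|)+\|E_bu\|\,\|x\|\\
&\le\sqrt\gamma\,\big(\sqrt2\,\|H_bu\|+\|E_bu\|\big),
\end{aligned}
$$
and so $\gamma\le3\|H_bu\|^2+3\|E_bu\|^2$.

At the end of round $b$, neither (a) nor (b) applies. The range of $G_b$ lies in the current span, so $y_m^\top F(G_b)y_m=u_m^\top F(G_b)u_m$. Also $\|y_m\|\le\|P^*u_m\|$. Thus (15) gives, for every $m$ and $b$,
$$
u_m^\top Bu_m\le10\eta+8\sqrt\eta\,\|P^*u_m\|^2+24\|H_bu_m\|^2+24\|E_bu_m\|^2. \tag{18}
$$

*Step 3: choosing four candidates.* The recorded residuals of all rounds are mutually orthogonal and lie in the range of $P^*$. Hence
$$
\sum_{b=1}^N\|E_bu_m\|^2\le\|P^*u_m\|^2 .
$$
Call round $b$ *bad* for $m$ if $\|E_bu_m\|^2>\sqrt\eta\,\|P^*u_m\|^2$. At most $\eta^{-1/2}$ rounds are bad for $m$, which is a fraction at most $\sqrt\eta$ of all rounds.

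Four rounds drawn independently and uniformly are all bad for $m$ with probability at most $\eta^2$. We can therefore fix four rounds such that the set $U$ of indices for which all four are bad has $|U|\le k\eta^2\le r/\eta$.

Let $S_1$ be the union of $U$ and the four candidates, and let $S_2=S^*\cup U$. Then $S_1\subseteq S_2$, $|S_1|\le21r/\eta$ and $|S_2|\le15r/\eta^2$.

If $m\in U$, then $\|P_1u_m\|=1$ and (7) holds. If $m\notin U$, apply (18) to a chosen round that is not bad for $m$. This gives
$$
u_m^\top Bu_m\le24\|P_1u_m\|^2+32\sqrt\eta\,\|P_2u_m\|^2+10\eta .
$$
Since $P_3u_m=u_m$, (7) follows. ∎

### Proof of Theorem 1

*Upper bound.* By monotonicity we may assume $T\le3$. Given $\psi\in\mathcal C$, let $B$ be the positive part of $I-\Sigma_\psi$. Then $0\preceq B\preceq I$ and $1-\nu_m(\psi)\le u_m^\top Bu_m$. Applying (5) to the eigenvectors of $\Sigma_\psi$ gives $\operatorname{tr}B^2\le4r$.

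Take the chain from Proposition 2 with $\eta=\kappa^{-1/T}$, and the ReWM $\varphi$ from Lemma S2(i). Since $k_i\le21r\eta^{-i}$, $48\sqrt{21}<220$, $\eta\le1$ and $T\le3$,
$$
1-\nu_m(\varphi)\ge\frac1{220}\sum_i\eta^{i/2}\|Q_iu_m\|^2\ge\frac1{660}\sum_i\eta^{i/2}\|P_iu_m\|^2\ge\frac{\sqrt\eta}{660\cdot32}\,u_m^\top Bu_m .
$$
This is (3) with $\Gamma=C\kappa^{1/(2T)}$.

*Lower bound.* Since $\Gamma_T\ge1$, we may assume $\kappa\ge8$. Proposition 1 gives $\Gamma_T\ge\kappa^{1/6}/28$ for every $T$.

For $T\le2$, take $R=I$ and $s=\lceil\sqrt{kr}\rceil$, so that $r\le s\le2\sqrt{kr}\le k$. Apply Lemma S2(i) to the chain $\{1\}\subseteq\{1,\dots,s\}\subseteq\{1,\dots,k\}$. It gives $\psi\in\mathcal C$ with
$$
1-\nu_1(\psi)\ge\frac1{48},\qquad 1-\nu_m(\psi)\ge\frac1{48}\sqrt{r/s}\quad(m\le s).
$$
Under a tiered criterion, (1) and (5) show that a covariate in a tier of size $l$ has variance reduction at most $2\sqrt{r/l}$. For $T=1$, the first covariate gives $\Gamma_1\ge\sqrt\kappa/96$.

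For $T=2$, one tier has size at least $k/2$. If it contains an index $m\le s$, then (3) requires
$$
\Gamma\ge\sqrt{k/(2s)}/96\ge\kappa^{1/4}/192 .
$$
Otherwise the first $s$ covariates all lie in the other tier. Then (3) for $m=1$ requires $\Gamma\ge\sqrt{s/r}/96\ge\kappa^{1/4}/96$. ∎

### Proof of Theorem 2

(i) Given $\psi\in\mathcal C$, put $v_m=u_m/\sqrt{\nu_m(\psi)}$, so that $v_m^\top\Sigma_\psi v_m=1$. Relabel the covariates so that, among the vectors not yet taken, $v_j$ is farthest from the span of $v_1,\dots,v_{j-1}$. Call this distance $\sigma_j$, and let $e_j$ be the corresponding Gram–Schmidt vector. Then $\sigma_1\ge\dots\ge\sigma_k$.

For each $s$, Hadamard's inequality and Lemma S1 give
$$
1\ge\det(v_i^\top\Sigma_\psi v_j)_{i,j\le s}=\det(e_i^\top\Sigma_\psi e_j)_{i,j\le s}\prod_{j\le s}\sigma_j^2\ge e^{-s}p^2\prod_{j\le s}\sigma_j^2 .
$$
Hence the nonincreasing numbers $\ell_j=(\log\sigma_j^2-1)_+$ have sum at most $2r$. In particular, $\ell_j\le2r/j$.

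Use singleton tiers with $\theta_j=e^{-\ell_j}=\min\{1,e/\sigma_j^2\}$. This is the reverse water-filling allocation of rate-distortion theory (Cover and Thomas, 2006). Lemma S2(ii) gives a ReWM $\varphi$ with
$$
\frac{\nu_m(\varphi)}{\nu_m(\psi)}\le\sum_j\theta_j(v_m^\top e_j)^2. \tag{19}
$$
Fix $m$, and put $b_j=\sum_{i\ge j}(v_m^\top e_i)^2$. The pivoting rule ensures $b_j\le\sigma_j^2$. Thus every term on the right of (19) is at most $e$, and the sum is at most $ek$. Moreover, for $J\le k$,
$$
\sum_{j\ge J}\theta_j(b_j-b_{j+1})\le\int_0^{\sigma_J^2}\min\{1,e/x\}\,dx\le e(1+\ell_J).
$$
So the sum in (19) is at most $e(J+2r/J)$. This bound also holds for $J>k$. Taking $J=\lceil\sqrt{2r}\rceil$ gives $e(1+2\sqrt{2r})\le11\sqrt r$. Hence $\Lambda_k\le11h$.

For general $T$, let $\Delta=8r/T^2$. Keep $\ell_j$ for $j\le\lfloor T/2\rfloor$, and round every later $\ell_j$ down to a multiple of $\Delta$. The later values are less than $4r/T=T\Delta/2$, so after rounding they take at most $\lceil T/2\rceil$ distinct values.

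The new sequence is nonincreasing, takes at most $T$ values, and has sum at most $2r$. Use its level sets as tiers and apply Lemma S2(ii). Each $\theta_j$ in (19) grows by a factor of at most $e^\Delta=p^{-8/T^2}$.

(ii) If $\lfloor h\rfloor\ge d_0$, apply Theorem 3 with $d=\lfloor h\rfloor$. Otherwise the claim follows from $\Lambda_T\ge1$ after decreasing $c$.

(iii) Take $R=I$ and $\delta=2r/\{T(2T-1)\}\ge r/T^2$. Let $\psi$ be the criterion (8) with singleton tiers, where $\theta_j=e^{-\delta(2T-j)}$ for $j\le2T$ and $\theta_j=1$ otherwise. Then $\prod_j\theta_j=p^2$, so $\psi\in\mathcal C$, and $\nu_j(\psi)=\theta_j$.

Suppose a tiered $\varphi$ with at most $T$ tiers satisfies (4). Since $R=I$, covariates in the same tier have equal variance. At least $T$ of the first $2T$ covariates share a tier with a covariate of smaller index, and each of these has $\nu_j(\varphi)\le\Lambda e^{-\delta}\theta_j$. By (5),
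$$
e^{-2T}p^2\le\prod_{j\le2T}\nu_j(\varphi)\le\Lambda^{2T}e^{-\delta T}p^2 .
$$
Hence $\Lambda\ge e^{-1+\delta/2}\ge e^{-1}p^{-1/(2T^2)}$. ∎

### Proof of Theorem 3

Take $A$ and $v_1,\dots,v_d$ as in Lemma S3. Let $\mu$ and $\mu_0$ be the arithmetic and geometric means of $\|v_1\|^2,\dots,\|v_d\|^2$. Then $\mu=\operatorname{tr}A/d\le1/d$.

Each $\|v_m\|^2$ is at least half the squared first coordinate of $o_m$. Since $\mathbb E\log\chi_1^2>-1.28$ and $\mathbb E\log\chi_d^2\le\log d$,
$$
\mathbb E\log\|v_m\|^2\ge-\log2+\mathbb E\log\chi_1^2-\mathbb E\log\chi_d^2\ge-2-\log d .
$$
The nonnegative variable $\log(\mu/\mu_0)$ thus has mean at most $2$, so it is at most $4$ with probability at least $1/2$. For large $d$, we can therefore fix a realization for which $\mu\le e^4\mu_0$ and (9) holds for every ordering.

Put $u_m=v_m/\|v_m\|$ for $m\le d$, and let $R_d$ be the Gram matrix of these vectors. Take the other $k-d$ vectors $u_m$ orthonormal and orthogonal to the first $d$. Set $a^2=4p^{2/d}(\det R_d)^{1/d}$. Since $\det R_d=\det A/\mu_0^d$,
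$$
\mu a^2\le4e^4p^{2/d}(\det A)^{1/d}. \tag{20}
$$

*The balance table.* The Gram matrix of $v_1,\dots,v_d$ has smallest eigenvalue $2^{-d}$. For $x\in[-a,a]^d$, (20) and $p\le e^{-d^2}$ give
$$
x^\top R_d^{-1}x\le2^d\sum_{m\le d}\|v_m\|^2x_m^2\le2^dd\mu a^2\le4e^4d\,2^de^{-2d}\le2
$$
for large $d$. Therefore
$$
\mathbb E\psi\ge\frac{(2a)^de^{-1}}{(2\pi)^{d/2}\sqrt{\det R_d}}=e^{-1}(8/\pi)^{d/2}p\ge p .
$$
So $\psi\in\mathcal C$, and clearly $\nu_m(\psi)\le a^2$ for $m\le d$.

*Tiered criteria.* Let $\varphi\in\mathcal C$ be tiered. Let $e_1,\dots,e_d$ be the Gram–Schmidt vectors that come from the first $d$ covariates, in an order compatible with its tiers. The other covariates are orthogonal to these and do not affect them.

We have $\sum_{m\le d}v_mv_m^\top=A$. By (2) and the inequality of arithmetic and geometric means,
$$
\mu\max_{m\le d}\nu_m(\varphi)\ge\frac1d\sum_{m\le d}\|v_m\|^2\nu_m(\varphi)=\frac1d\sum_{j\le d}\vartheta_j\,e_j^\top Ae_j\ge\Big(\prod_{j\le d}\vartheta_j\prod_{j\le d}e_j^\top Ae_j\Big)^{1/d}.
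$$
By (5), (9) and (20), the right side is at least
$$
\frac{c_0d}{e\log d}\,p^{2/d}(\det A)^{1/d}\ \ge\ \frac{c_0}{4e^5}\,\frac d{\log d}\,\mu a^2 .
$$
Dividing by $\mu$ and using $a^2\ge\max_{m\le d}\nu_m(\psi)$ completes the proof. ∎
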